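# A short proof of asymptotic normality for the quadratic deviation of orthogonal series density estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** — León (1983) proved that the quadratic deviation of an orthogonal series density estimate is asymptotically normal. His hypotheses include a bound on the weighted density, convergence of the variances and a third moment condition. We prove his theorem from one Taylor expansion of a characteristic function, with no Gaussian approximation, no martingale and no auxiliary central limit theorem.

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_N$ from a density $f$ on $\mathbb R^p$. Fix a probability measure $d\mu=r(x)\,dx$ such that $f\in L^2(\mu)$, and a real orthonormal basis $\{\phi_j\}$ of $L^2(\mu)$. With $\alpha_j=\phi_jr$, the Fourier coefficients of $f$ are $a_j=E\alpha_j(X_1)$. The $n$-th partial sum of $f$ and its estimate are

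$$f_n=\sum_{j=1}^na_j\phi_j,\qquad \hat f_{n,N}=\sum_{j=1}^n\Big(\frac1N\sum_{k=1}^N\alpha_j(X_k)\Big)\phi_j .$$

Thus

$$\hat f_{n,N}-f_n=\frac1N\sum_{k=1}^NY_{n,k},\qquad Y_{n,k}=\sum_{j=1}^n(\alpha_j(X_k)-a_j)\phi_j .$$

We write $W\text{-}\lim$ for the limit in distribution, and put

$$A_n=\big(E\,\alpha_j(X_1)\alpha_l(X_1)\big)_{j,l\le n},\qquad \Delta_n=\frac1n\operatorname{tr}A_n,\qquad \sigma_n^2=\frac2n\operatorname{tr}A_n^2 .$$

Our purpose is to give a short proof of the main theorem of León [7, Theorem 3.2]. There $n=n(N)\to\infty$, and the hypotheses are

- $\|fr\|_\infty<\infty$ and $\sigma_n^2\to\sigma^2>0$;
- $E\|Y_{n,1}\|^3=o(N^{1/2})$;
- $\operatorname{tr}A_n^m=O(n)$ for some $m\ge3$.

The conclusion is

$$W\text{-}\lim_{N\to\infty}\Big[\frac N{\sqrt n}\|\hat f_{n,N}-f_n\|^2-\sqrt n\,\Delta_n\Big]=\mathcal N(0,\sigma^2).\tag{1.1}$$

Results of this kind are usually proved in two stages. León replaces the $Y_{n,k}$ by Gaussian vectors, using an inequality of Kuelbs and Kurtz, and then proves a central limit theorem for a weighted sum of $\chi^2$ variables. Xu, Zhang and Wu [11] follow the same plan with Lindeberg's replacement method. Hall [6] and Peng and Schick [9] use the martingale central limit theorem, for which one must first show that a random conditional variance concentrates. There are also proofs for degenerate $U$-statistics by Stein's method, due to Döbler and Peccati [4] and Liu [8], which assume fourth moments.

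Our proof has one stage. The essential part of the statistic is a sum over pairs of observations. We single out one term and remove from the sum *both* observations on which it depends. The square of that term is independent of what remains, so the variance enters as a constant and no concentration has to be proved. The price is one additional term, which the Cauchy–Schwarz inequality controls. The only limit theorems used are Lévy's continuity theorem and Slutsky's lemma.

Two classical ideas are borrowed. The differential equation for a characteristic function is Tikhomirov's form of Stein's method [10]; see Götze and Tikhomirov [5] for quadratic forms in scalar variables. Removing all the terms that share an index with a given one goes back to work on dissociated and decomposable sums [1], [2], on which [8] also builds.

The proof does not use the hypothesis on $\operatorname{tr}A_n^m$, and it relaxes the moment condition by a factor $n^{3/4}$. We claim no priority for such weaker hypotheses, since eigenvalue conditions combined with Lyapunov or Lindeberg conditions occur in de Jong [3] and in [9], [11]. The contribution is the argument, which consists of Lemma 2.1 and the proof of Theorem 3.1. The rest of the paper contains complements.

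## 2. THE ASSOCIATED SUM OVER PAIRS

Let $\xi_1,\dots,\xi_N$, $N\ge2$, be independent, identically distributed, centered random vectors in $\mathbb R^n$, and let $\rho\ge0$ be such that

$$E(\xi_1,g)^2\le\frac\rho N\|g\|^2\qquad\text{for all }g\in\mathbb R^n.\tag{2.1}$$

Define

$$U=\sum_{j<k}(\xi_j,\xi_k),\qquad s^2=EU^2,\qquad\beta=N\,E\|\xi_1\|^3 .$$

**LEMMA 2.1.** — *If (2.1) holds and $\beta<\infty$, then for every real $t$*

$$\big|Ee^{itU}-e^{-s^2t^2/2}\big|\le\varepsilon|t|^3,\qquad\text{where}\quad\varepsilon=\rho s^2+\frac{2s^3}{\sqrt N}+\rho^{3/2}\beta+\beta^2 .$$

*Proof.* — Write $U=H+B_1+B_2+V$, with

$$H=(\xi_1,\xi_2),\qquad B_j=\sum_{k\ge3}(\xi_j,\xi_k),\qquad V=\sum_{3\le j<k}(\xi_j,\xi_k).$$

The $q=N(N-1)/2$ terms of $U$ are orthogonal, so

$$s^2=q\,EH^2,\qquad EB_1^2\le N\,EH^2,\qquad E(U-V)^2=(2N-3)EH^2\le\frac{4s^2}N.\tag{2.2}$$

Let $\psi(t)=Ee^{itU}$. By symmetry,

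$$\psi'(t)=iq\,E\big[He^{itU}\big].$$

Since $e^{itU}-e^{it(U-H)}=itH\int_0^1e^{it(V+B_1+B_2+uH)}\,du$, we have

$$e^{itU}=e^{it(V+B_1+B_2)}+itHe^{itV}+R,\qquad|R|\le|tH|\min\big\{2,\ |t|(|B_1|+|B_2|+|H|)\big\}.\tag{2.3}$$

We insert these three terms in the formula for $\psi'$.

*First term.* Let $E'$ denote expectation given $\xi_3,\dots,\xi_N$. Under this conditioning $V$ is constant, while $\xi_1e^{itB_1}$ and $\xi_2e^{itB_2}$ are independent with the same mean $z\in\mathbb C^n$. Hence

$$\big|E'\big[He^{it(V+B_1+B_2)}\big]\big|=\Big|\sum_lz_l^2\Big|\le\|z\|^2 .$$

Because $\xi_1$ is centered, $z=E'[\xi_1(e^{itB_1}-1)]$. For a unit vector $g\in\mathbb C^n$, applying (2.1) to its real and imaginary parts gives $E|(\xi_1,g)|^2\le\rho/N$. By Cauchy–Schwarz,

$$\|z\|^2=\sup_{\|g\|=1}|(z,g)|^2\le\frac\rho N\,t^2\,E'B_1^2 .$$

By (2.2), the contribution of this term to $\psi'(t)$ has modulus at most $\rho s^2t^2$.

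*Second term.* As $H$ and $V$ are independent, the contribution is exactly $-s^2t\,Ee^{itV}$. By (2.2), it differs from $-s^2t\,\psi(t)$ by at most $s^2t^2E|U-V|\le2s^3t^2/\sqrt N$.

*Third term.* Given $\xi_1$, the variables $H$ and $B_1$ are independent, with second moments at most $\rho\|\xi_1\|^2/N$ and $\rho\|\xi_1\|^2$. Hence $E[H^2|B_1|]\le\rho^{3/2}\beta/N^2$, and likewise for $B_2$. Also $E|H|^3\le(E\|\xi_1\|^3)^2=\beta^2/N^2$. Therefore

$$q\,E|HR|\le(\rho^{3/2}\beta+\beta^2)\,t^2 .$$

Altogether $|\psi'(t)+s^2t\psi(t)|\le\varepsilon t^2$. The lemma follows, because

$$\psi(t)-e^{-s^2t^2/2}=\int_0^te^{-s^2(t^2-u^2)/2}\big(\psi'(u)+s^2u\psi(u)\big)\,du.\qquad\blacksquare\tag{2.4}$$

## 3. MAIN THEOREM

From now on $N\to\infty$, and $n=n(N)$ is any sequence tending to infinity. The next statement contains Theorem 3.2 of [7].

**THEOREM 3.1.** — *Suppose that $M=\|fr\|_\infty<\infty$, that $\sigma_n^2\to\sigma^2>0$, and that*

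$$E\|Y_{n,1}\|^3=o(N^{1/2}n^{3/4}).\tag{3.1}$$

*Then (1.1) holds.*

*Proof.* — Identify $Y_{n,k}$ with its coordinate vector in $\mathbb R^n$. Its covariance matrix is $\Gamma_n=A_n-aa^T$, where $a=(a_1,\dots,a_n)^T$. For $g\in\mathbb R^n$,

$$g^T\Gamma_ng+(a,g)^2=g^TA_ng=\int\Big(\sum_jg_j\phi_j\Big)^2fr\,d\mu\le M\|g\|^2 .$$

Taking $g=a$ gives $\|a\|^2\le M$ and $a^TA_na\le M^2$. Consequently

$$\operatorname{tr}\Gamma_n=n\Delta_n+O(1),\qquad\operatorname{tr}\Gamma_n^2=\operatorname{tr}A_n^2-2a^TA_na+\|a\|^4=\frac n2\sigma_n^2+O(1).$$

Apply Lemma 2.1 to

$$\xi_k=\Big(\frac2{N\sqrt n}\Big)^{1/2}Y_{n,k}.\tag{3.2}$$

Here

$$\rho=\frac{2M}{\sqrt n}\to0,\qquad\beta=\frac{2^{3/2}E\|Y_{n,1}\|^3}{N^{1/2}n^{3/4}}\to0,\qquad s^2=\frac{N-1}N\cdot\frac2n\operatorname{tr}\Gamma_n^2\to\sigma^2 .$$

By Lévy's continuity theorem, $W\text{-}\lim U=\mathcal N(0,\sigma^2)$.

It remains to remove the diagonal. Put $D=\sum_k(\|\xi_k\|^2-E\|\xi_k\|^2)$. Then

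$$\frac N{\sqrt n}\|\hat f_{n,N}-f_n\|^2=\frac12\Big\|\sum_k\xi_k\Big\|^2=U+\frac D2+\frac{\operatorname{tr}\Gamma_n}{\sqrt n},$$

and the last term is $\sqrt n\,\Delta_n+o(1)$. Split each $\|\xi_k\|^2$ according to whether $\|\xi_k\|\le1$ or not. The variance bound for the first part and the triangle inequality for the second give

$$E|D|\le\Big(N\,E\|\xi_1\|^4\mathbf 1_{\{\|\xi_1\|\le1\}}\Big)^{1/2}+2N\,E\|\xi_1\|^2\mathbf 1_{\{\|\xi_1\|>1\}}.\tag{3.3}$$

This is at most $\beta^{1/2}+2\beta\to0$, and Slutsky's lemma yields (1.1). $\blacksquare$

This completes the proof of León's theorem. His Corollary 3.3 carries over at once.

**COROLLARY 3.2.** — *If (1.1) holds and $\|f_n-f\|^2=o(\sqrt n/N)$, then (1.1) also holds with $f$ in place of $f_n$.*

*Proof.* — By orthogonality, $\|\hat f_{n,N}-f\|^2=\|\hat f_{n,N}-f_n\|^2+\|f_n-f\|^2$. $\blacksquare$

Using the minimum in (2.3), one can dispense with third moments.

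**THEOREM 3.3.** — *Suppose that $M=\|fr\|_\infty<\infty$ and $\sigma_n^2\to\sigma^2>0$. If the vectors (3.2) satisfy*

$$L:=N\,E\min(\|\xi_1\|^2,\|\xi_1\|^4)\to0,$$

*then (1.1) holds. The condition on $L$ is satisfied whenever*

$$K_n:=\sup_x\sum_{j=1}^n\alpha_j(x)^2=o(N).$$

*Proof.* — Third moments were used only to bound $E|D|$ and $qE|HR|$. By (3.3), $E|D|\le L^{1/2}+2L\to0$.

Put $w_j=\min(1,\|\xi_j\|^2)$ for $j=1,2$. From (2.1), Jensen's inequality and $xy\le\max(x^2,y^2)$ we get

$$\min(1,|H|)\le w_1+w_2,\qquad E[H^2w_j]\le\rho L/N^2,$$

$$E\big[\min(1,|B_j|)\mid\xi_1,\xi_2\big]\le\min(1,\rho^{1/2}\|\xi_j\|)\le w_j+\rho .$$

Let $T\ge2$ and $|t|\le T$. Since $\min(1,\cdot)$ is subadditive on $[0,\infty)$, (2.3) gives

$$q\,E|HR|\le2T^2q\,E\big[H^2(w_1+w_2+\rho)\big]\le2T^2\rho\,(L+s^2)\to0 .$$

So $\psi'(t)+s^2t\psi(t)\to0$ uniformly on bounded intervals. By (2.4), we conclude as in Theorem 3.1.

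For the last assertion, note that $\|Y_{n,1}\|^2\le4K_n$ and $E\|Y_{n,1}\|^2\le Mn$. Hence $L\le N\,E\|\xi_1\|^4\le16MK_n/N$. $\blacksquare$

**Remark.** — The corresponding criterion in [7, Theorem 3.4] is $\sum_{j\le n}\sup_x\alpha_j(x)^2=o(N/n^2)$.

## 4. EXAMPLES AND APPLICATIONS

a) Let $f$ be a bounded density on $(-\pi,\pi)^p$, and let $\mu$ be uniform on this cube, so that $r=(2\pi)^{-p}$ there. Take the real trigonometric system with frequencies in $\{-d,\dots,d\}^p$. Then $n=(2d+1)^p$ and $\sum_{j\le n}\phi_j^2=n$, whence $K_n=r^2n$ and $\Delta_n=r^2$. With $c_k=Ee^{i(k,X_1)}$, monotone convergence and Parseval's identity give

$$\sigma_n^2=2r^4\sum_{k\in\mathbb Z^p}|c_k|^2\prod_{l=1}^p\Big(1-\frac{|k_l|}{2d+1}\Big)_+\longrightarrow2r^2\|f\|^2,$$

the norm being that of $L^2(\mu)$. By Theorem 3.3, (1.1) holds whenever $n\to\infty$ and $n=o(N)$. For $p=2$ this allows $d=o(N^{1/2})$, whereas the moment condition is checked in [7] for $d=N^\kappa$ with $\kappa<1/6$.

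b) Let $\mu$ be uniform on $[-1,1]$ and $\phi_j=\sqrt{2j-1}\,P_{j-1}$, where the $P_j$ are the Legendre polynomials. Since $|P_j|\le1$ on this interval, $K_n\le n^2/4$. If $f$ is a bounded density on $[-1,1]$ and $\sigma_n^2\to\sigma^2>0$, then (1.1) holds whenever $n\to\infty$ and $n=o(N^{1/2})$. The corresponding range in [7] is $n=N^\kappa$ with $\kappa<1/4$.
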